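\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\cost}{\textsc{cost}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{myremark}{Remark}

\begin{document}

\title{Deterministic Truthful Mechanisms with Advice\\ for Delivery and One-Parameter Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the task of hiring $k$ selfish agents, each with a private cost per unit of work (its \emph{weight}), so as to minimize the total cost. We assume that an agent can always be given more work than necessary. This holds for buying a network, and for delivering packages if empty detours are allowed.

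We show that every polynomial-time $\alpha$-approximation algorithm for such a problem, used as a black box, yields a \emph{deterministic} truthful mechanism with voluntary participation and worst-case ratio $\bigO(\alpha\log k)$. The weights lie in a known range $[1,2^B]$, which does not affect the ratio. The mechanism is non-uniform: it runs in time polynomial in $B$ and the instance size, given one advice string of polynomial length that serves all instances of that size and all bids. Every string makes it truthful, and all but an exponentially small fraction give the stated ratio.

The proof treats the exponentially many bid vectors as the variables of a single instance of the Lov\'asz Local Lemma, which is solved locally around the submitted bids. We also show that the loss is optimal up to a factor $\bigO(\log\log k)$ among reductions which, like ours, take their solution from a short list of queries determined by the bids and the string.
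\end{abstract}

\section{Introduction}

A company that hires independent couriers has to find cheap routes without knowing what a kilometer costs each courier. If it could compute optimal routes, VCG payments would make the couriers reveal their costs. Since routing is $\mathrm{NP}$-hard, the company has to settle for an approximation algorithm, and then in general no payments make truth-telling a dominant strategy.

B\"artschi, Graf and Penna~\cite{BGP17} introduced this problem for the energy-efficient delivery model of~\cite{STACS17}. Their general mechanism is deterministic and calls an approximation algorithm as a black box. It relies on that algorithm \emph{ignoring the bids}, and its ratio $4\,w_{\max}/w_{\min}$ grows with the spread of the weights. They asked for a constant ratio independent of the weights. An algorithm with such a ratio is now known~\cite{ELZ26}, but it necessarily reads the weights, so their construction cannot use it.

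This raises a question that is not specific to delivery: can an \emph{arbitrary} approximation algorithm serve as the black box of a deterministic truthful mechanism? For general one-parameter problems, even randomized black-box reductions lose a polynomial factor~\cite{CIL12}. Delivery, however, has a useful feature: a courier can be sent on a longer route than necessary. We show that this feature alone, together with polynomial advice, brings the loss down to a logarithm.

\subparagraph{Our model.}
An instance is a public bit string which describes a set of feasible solutions for $k\ge2$ agents. A solution $x$ assigns an efficiently computable rational \emph{load} $d_i(x)\ge0$ to each agent $i$. For positive weights $w=(w_1,\dots,w_k)$ we let
\[
\cost(x,w):=\sum_{i=1}^k w_i\cdot d_i(x),\qquad \OPT(w):=\min_x\cost(x,w),
\]
where the minimum is assumed to exist.

\begin{definition}[Covering problem]\label{def:cover}
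A problem of this form is a \emph{covering problem} if, given feasible solutions $x,y^1,\dots,y^k$, one can compute in polynomial time a feasible solution in which every agent $i$ has load $\max\{d_i(x),d_i(y^i)\}$.
\end{definition}

We refer to this operation as \emph{padding} $x$. In delivery the load is the travel distance, and we pad with empty detours. In network design each agent owns an edge, the loads are $0$ or $1$, and we pad by buying more edges. Nothing else is assumed about the feasible solutions.

\subparagraph{Mechanism design.}
Only agent $i$ knows $w_i$. Weights and bids lie in a public range $[1,2^B]$, which may be exponentially wide. A mechanism maps the bids to a solution and to payments. We require that truth-telling is a dominant strategy and never results in a loss. As in~\cite{BGP17}, we want the mechanism to be deterministic and its approximation guarantee to hold for every bid vector.

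\subparagraph{Our results.}
Section~\ref{sec:prelim} collects the tools. In Section~\ref{sec:main} we turn any polynomial-time $\alpha$-approximation algorithm for a covering problem into a deterministic truthful $\bigO(\alpha\log k)$-approximation mechanism (Theorem~\ref{thm:main}). The mechanism reads an advice string of polynomial length. This string can be drawn at random once and then published. With probability exponentially close to one, the guarantee holds \emph{simultaneously} for all instances of the given size and all weights, including those chosen by someone who has seen the string.

We do not know how to find or verify a good string deterministically in polynomial time. The mechanism is thus deterministic in the sense of polynomial-size circuits. In that model of computation, deterministic truthfulness costs at most a factor $\bigO(\log k)$ for every one-parameter covering problem.

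In Section~\ref{sec:lower} we prove a lower bound of $\Omega(\alpha\log k/\log\log k)$, for $\alpha\ge4$, for a class of reductions which contains ours. Section~\ref{sec:apps} gives applications. For delivery with detours and any number of packages and agents we obtain the ratio $\bigO(\log k)$, which is independent of the weights but is not a constant. For independent regular priors we also bound the expected total payment.

\subparagraph{Related work.}
Truthfulness for \emph{one-parameter agents} amounts to monotonicity of the loads~\cite{Mye81,AT01}. The mechanisms of~\cite{BGP17} achieve it by optimizing over a fixed set of solutions, following Nisan and Ronen~\cite{NR07}. The delivery algorithm of Erlebach, Luo and Zhang~\cite{ELZ26}, which does not address incentives, extends a primal-dual method of Rathinam et al.~\cite{RRBS20}.

Hartline and Lucier~\cite{HL10} gave a nearly lossless \emph{black-box reduction} to Bayesian truthfulness and asked for a counterpart with dominant strategies. Chawla, Immorlica and Lucier~\cite{CIL12} showed that for general one-parameter welfare maximization such a reduction loses a polynomial factor in the worst-case ratio, even with truthfulness in expectation. Further lower bounds appear in~\cite{PS14,Suk17,QLB26}. Positive results use additional structure: a pseudo-polynomial algorithm or an approximation scheme~\cite{BKV11,DR14}, symmetry~\cite{HWZ11}, a linear relaxation (for truthfulness in expectation)~\cite{LS11}, or a prior~\cite{MS13}. For downward-closed maximization there are reductions whose guarantee depends on the range or the number of possible values~\cite{BLP09,Suk17}. Our reduction needs none of these.

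Several of our \emph{techniques} have a history. One-sided random perturbations of the bids were used by Babaioff, Kleinberg and Slivkins~\cite{BKS15} to compute payments for algorithms that are already monotone. Replacing the coins of a mechanism by coordinated choices across bid vectors was studied for digital-goods auctions~\cite{AFGHIS05,BNW15}, and repairing a function through consistent local queries is the subject of~\cite{SS10}. Our selection step uses the shattering method of Beck and Alon~\cite{Bec91,Alo91}, as implemented in local computation algorithms with limited independence~\cite{RTVX11,ARVX12}, and the algorithm of Moser and Tardos~\cite{MT10}. Fixing one string for all inputs is Adleman's argument~\cite{Adl78}. What we add is a reduction of truthful approximation to a sparse system of packing constraints on the space of bids, to which these tools apply.

\section{Preliminaries}\label{sec:prelim}

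\subparagraph{Mechanisms.}
A mechanism $(A,P)$ returns a solution $A(w)$ and payments $P_i(w)$ on bids $w$. We write $(z,w_{-i})$ for the vector $w$ with its $i$-th entry replaced by $z$.

\begin{definition}[Truthfulness, voluntary participation]
The mechanism $(A,P)$ is \emph{truthful} if, for all $w$ and $i$, the utility $P_i(z,w_{-i})-w_i\cdot d_i(A(z,w_{-i}))$ is maximized by the bid $z=w_i$. It satisfies \emph{voluntary participation} if the utility for $z=w_i$ is nonnegative.
\end{definition}

An algorithm $A$ is \emph{monotone} if $d_i(A(z,w_{-i}))$ is non-increasing in $z$, for all $i$ and $w_{-i}$.

\begin{theorem}[\cite{Mye81,AT01}]\label{thm:myerson}
The algorithm of a truthful mechanism is monotone. Conversely, a monotone algorithm $A$ on $[1,2^B]^k$ gives a truthful mechanism with voluntary participation under the payments
\begin{equation}\label{eq:pay}
P_i(w)=w_i\cdot d_i(A(w))+\int_{w_i}^{2^B}d_i(A(z,w_{-i}))\,dz .
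\end{equation}
The same holds for truthfulness in expectation, with expected loads in place of loads.
\end{theorem}

The next observation says that an approximation algorithm cannot give much unnecessary load to a very expensive agent.

\begin{fact}\label{fac:far}
Let $x^*$ be any solution, and let $y$ be a $\beta$-approximate solution for the weights $(z,u_{-i})$. Then $d_i(y)\le\beta\,\bigl(d_i(x^*)+\cost(x^*,u)/z\bigr)$.
\end{fact}
\begin{proof}
We have $z\,d_i(y)\le\beta\,\cost(x^*,(z,u_{-i}))\le\beta\,(z\,d_i(x^*)+\cost(x^*,u))$.
\end{proof}

\subparagraph{Levels and stars.}
Logarithms are to base $2$. The \emph{level} of a bid $w_i$ is $b_i:=\lceil\log w_i\rceil$, so level vectors lie in $\Lambda:=\{0,\dots,B\}^k$. For an integer vector $b$ we write $2^b:=(2^{b_1},\dots,2^{b_k})$ and $\opt(b):=\OPT(2^b)$. If $b$ is the level vector of $w$, then
\begin{equation}\label{eq:round}
w\le 2^b\qquad\text{and}\qquad \opt(b)\le2\,\OPT(w).
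\end{equation}
Let $L$ be the smallest power of two with $L\ge\log k$. Then $L<2\log k$, $L\le k$ and $k\le2^L<k^2$. With $\e_i$ denoting the $i$-th unit vector, the \emph{star} of $b\in\Lambda$ is
\[
S(b):=\{\,b+j\e_i \;:\; 1\le i\le k,\ 1\le j\le L\,\}\cap\Lambda .
\]
Each star has at most $kL\le k^2$ elements, and each element of $\Lambda$ lies in at most $k^2$ stars.

\subparagraph{Probabilistic tools.}
By Hoeffding's inequality, the average of $n$ independent variables in $[0,1]$ exceeds its expectation by $\varepsilon$ or more with probability at most $e^{-2n\varepsilon^2}$. The same bound holds for the lower tail. We also use the algorithmic Local Lemma.

\begin{theorem}[Symmetric case of Theorem~1.2 in~\cite{MT10}]\label{thm:mt}
Consider $n$ events determined by finitely many independent random variables. Suppose that each event has probability at most $p$ and shares variables with at most $\Delta\ge1$ others, where $e\,p\,(\Delta+1)\le1$. Sample all variables and, while some event occurs, resample the variables of one such event. Then the expected number of resampling steps is at most $n/\Delta$.
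\end{theorem}

\section{Deterministic Approximation Mechanisms}\label{sec:main}

This section proves the main result. The ratio $\alpha$ may depend on the instance size, and the mechanism does not need to know it.

\begin{theorem}\label{thm:main}
Let $A$ be a deterministic polynomial-time $\alpha$-approximation algorithm for a covering problem. Consider the instances of size at most $N$ with $k\ge2$ agents and weights in $[1,2^B]$, and let $\lambda\ge1$ be an integer. There is a family of deterministic mechanisms $(A_\omega,P_\omega)$, indexed by the bit strings $\omega$ of some length $\poly(N,k,B,\lambda)$, with the following properties.
\begin{enumerate}
\item For every $\omega$, the mechanism is truthful and satisfies voluntary participation. Given $\omega$, its solution and payments are computed in time $\poly(N,k,B,\lambda)$, using $A$ as a black box.
\item All but a $2^{-\lambda}$ fraction of the strings $\omega$ satisfy
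\[
\cost(A_\omega(w),w)\le 2000\,\alpha\log k\cdot\OPT(w)
\]
simultaneously for all these instances and all $w\in[1,2^B]^k$.
\end{enumerate}
\end{theorem}

\subparagraph{Main algorithmic issue.}
To derandomize an \emph{algorithm} with advice, one runs it many times and keeps the best result. This fails for mechanisms, because the best of several monotone algorithms need not be monotone: by changing its bid, an agent also changes which run is kept. The choices made at different bid vectors must therefore be coordinated, although there are exponentially many of them. We proceed as follows.
\begin{enumerate}
\item Give every level vector $c$ a polynomial-size \emph{menu} of good solutions, obtained by calling $A$ on perturbed weights.
\item Select one solution $X(c)$ from each menu, subject to one packing constraint per star, in such a way that any single $X(c)$ can be computed in polynomial time.
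\item Pad the selected solution until the loads are monotone.
\end{enumerate}
We start with the last step, since it tells us what the first two have to achieve. Until Section~\ref{sec:together} the instance is fixed. We set
\[
T:=\lambda+N+kB+3,\qquad M:=\text{the smallest power of two with } M\ge k^6T .
\]

\subsection{Monotonicity by padding}

Let $X$ be any map from $\Lambda$ to feasible solutions. We give each agent the largest load it could obtain by raising its bid:
\begin{equation}\label{eq:pad}
D_i(b):=\max\{\,d_i(X(b+j\e_i))\;:\;0\le j\le B-b_i\,\}.
\end{equation}
By Definition~\ref{def:cover}, $X(b)$ can be padded to have exactly these loads. Moreover, $D_i(b)$ is non-increasing in $b_i$, whatever $X$ is.

\subparagraph{A first approach.}
One might simply take $X(b)=A(2^b)$. This can lose a factor of order $k$, because the $k$ maxima in~\eqref{eq:pad} may come from $k$ different solutions.

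\begin{example}
Suppose that agent $1$ must have load at least $1$ and that no other agent is needed. Let $A$ be optimal, except that on the weights $2^{\e_i}$ with $i\ge2$ it also gives load $1/2$ to agent $i$. Then $A$ is a $2$-approximation. At $b=0$ the optimum is $1$, while the padded solution costs $(k+1)/2$.
\end{example}

\subparagraph{Refining the approach.}
Only deviations inside the star can cause such a loss. We measure them by the \emph{shadow} of $X$ at $b$,
\[
\sh_X(b):=\sum_{b+j\e_i\in S(b)}2^{b_i}\cdot d_i(X(b+j\e_i)).
\]

\begin{lemma}\label{lem:pad}
If $\cost(X(c),2^c)\le\beta\,\opt(c)$ for all $c\in\Lambda$, then for all $b\in\Lambda$,
\[
\sum_{i=1}^k2^{b_i}D_i(b)\le3\beta\,\opt(b)+\sh_X(b).
\]
\end{lemma}
\begin{proof}
We bound the maximum in~\eqref{eq:pad} by the sum of the maxima over three ranges of $j$. The terms with $j=0$ contribute $\cost(X(b),2^b)\le\beta\,\opt(b)$. Those with $1\le j\le L$ contribute at most $\sh_X(b)$. For $j>L$, let $x^*$ be optimal for $2^b$. Since $2^j\ge k$, Fact~\ref{fac:far} gives
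\[
2^{b_i}d_i(X(b+j\e_i))\le\beta\,\bigl(2^{b_i}d_i(x^*)+\opt(b)/k\bigr).
\]
The right-hand side does not depend on $j$, and its sum over $i$ is $2\beta\,\opt(b)$.
\end{proof}

We will also need that no single term of a shadow is large. If $c=b+j\e_i$ with $j\ge0$, then $\opt(c)\le2^j\opt(b)$. Hence every solution $y$ satisfies
\begin{equation}\label{eq:term}
\cost(y,2^c)\le\beta\,\opt(c)\quad\Longrightarrow\quad 2^{b_i}d_i(y)\le2^{-j}\cost(y,2^c)\le\beta\,\opt(b).
\end{equation}

\subsection{Menus with small average shadow}

We now raise a few weights at random. A deviating agent then looks like one of the raised agents, whose loads are controlled by the guarantee of $A$. A \emph{perturbation} is a vector $\xi\in\{0,\dots,L\}^k$ with independent entries, where
\[
\Pr[\xi_i=r]=\frac{2^{-r}}{L}\qquad\text{for } r=1,\dots,L,
\]
and $\xi_i=0$ otherwise. These probabilities are dyadic, so $\xi$ can be sampled exactly from $\bigO(kL)$ bits. Note that $\E[2^{\xi_i}]\le2$. We write $X_\xi(c):=A(2^{c+\xi})$.

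\begin{lemma}\label{lem:noise}
For every $b\in\Lambda$ we have $\E[\cost(X_\xi(b),2^b)]\le2\alpha\,\opt(b)$ and $\E[\sh_{X_\xi}(b)]\le4\alpha L\,\opt(b)$.
\end{lemma}
\begin{proof}
Let $x^*$ be optimal for $2^b$, and let $u:=2^{b+\xi}$. Then $\E[\cost(x^*,u)]\le2\,\opt(b)$, and so
\begin{equation}\label{eq:budget}
\E[\cost(A(u),u)]\le2\alpha\,\opt(b).
\end{equation}
As $2^b\le u$, the first claim follows. For the second one, put
\[
a_i(r):=2^{b_i}\cdot\E\bigl[d_i(A(2^{b_i+r},u_{-i}))\bigr].
\]
Since $\xi_i$ is independent of $u_{-i}$, the term of $b+j\e_i$ in the shadow has expectation $\E[a_i(j+\xi_i)]$. For each value of $\xi_i$, the numbers $j+\xi_i$ with $1\le j\le L$ are distinct elements of $\{1,\dots,2L\}$. Therefore
\[
\E[\sh_{X_\xi}(b)]\le\sum_{r=1}^{2L}\sum_{i=1}^k a_i(r).
\]
Conditioning on $\xi_i$ in the $i$-th term of the cost gives
\[
\E[\cost(A(u),u)]=\sum_{i=1}^k\sum_{r=0}^{L}\Pr[\xi_i=r]\,2^r a_i(r)\ \ge\ \frac1L\sum_{r=1}^L\sum_{i=1}^k a_i(r).
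\]
By~\eqref{eq:budget}, the terms with $r\le L$ thus sum to at most $2\alpha L\,\opt(b)$. For each of the $L$ remaining values of $r$ we have $2^r\ge2k$, and Fact~\ref{fac:far} yields
\[
\sum_{i=1}^k a_i(r)\le\alpha\sum_{i=1}^k\Bigl(2^{b_i}d_i(x^*)+2^{-r}\,\E[\cost(x^*,u)]\Bigr)\le2\alpha\,\opt(b).\qedhere
\]
\end{proof}

The first part of the string $\omega$ encodes $2M$ independent perturbations $\xi^1,\dots,\xi^{2M}$. The \emph{menu} of $c\in\Lambda$ consists of the $M$ cheapest of the solutions $X_{\xi^1}(c),\dots,X_{\xi^{2M}}(c)$ with respect to the weights $2^c$, counted with multiplicity and with ties broken by index. We denote its entries by $Y(c,1),\dots,Y(c,M)$. For $c=b+j\e_i\in S(b)$, choosing entry $s$ at $c$ adds
\[
q_{b,c}(s):=2^{b_i}d_i(Y(c,s))
\]
to the shadow at $b$. The average shadow and the largest term at $b$ are
\[
\mu(b):=\sum_{c\in S(b)}\frac1M\sum_{s=1}^M q_{b,c}(s),\qquad \nu(b):=\max_{c\in S(b),\ 1\le s\le M}q_{b,c}(s),
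\]
where $\nu(b):=0$ if the star is empty. Both are computable in polynomial time.

\begin{lemma}\label{lem:menu}
With probability at least $1-|\Lambda|\,2^{-T}$, the following holds for all $b\in\Lambda$ and all $s\le M$:
\[
\cost(Y(b,s),2^b)\le8\alpha\,\opt(b),\qquad \mu(b)\le10\,\alpha L\,\opt(b),\qquad \nu(b)\le8\alpha\,\opt(b).
\]
\end{lemma}
\begin{proof}
Fix $b$. If $\opt(b)=0$, then some solution has no load at all, $A$ always returns such a solution, and there is nothing to prove. So let $\opt(b)>0$.

By Lemma~\ref{lem:noise} and Markov's inequality, each of the $2M$ solutions at $b$ costs more than $8\alpha\,\opt(b)$ with probability at most $1/4$. By Hoeffding's inequality, more than $M$ of them do so with probability at most $e^{-M/4}$. Otherwise the first bound holds at $b$.

Every perturbation $\xi$ satisfies $\cost(X_\xi(c),2^c)\le\alpha\,\opt(c+\xi)\le\alpha k^2\opt(c)$ for all $c$. By~\eqref{eq:term}, the shadow $\sh_{X_\xi}(b)$ therefore lies in $[0,\,k^3\alpha L\,\opt(b)]$. By Lemma~\ref{lem:noise} and Hoeffding's inequality, its average over $\xi^1,\dots,\xi^{2M}$ exceeds $5\alpha L\,\opt(b)$ with probability at most $e^{-4M/k^6}$. All terms are nonnegative and each menu keeps half of its candidates, so $\mu(b)$ is at most twice this average.

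As $e^{-M/4}+e^{-4M/k^6}\le2^{-T}$, a union bound gives the first two bounds for all $b$. The third follows from the first by~\eqref{eq:term}.
\end{proof}

\subsection{Selecting from all menus consistently}

We now fix the menus and look for a labeling $\sigma\colon\Lambda\to\{1,\dots,M\}$ for which $X(c):=Y(c,\sigma(c))$ has small shadow \emph{everywhere}. Define the threshold
\[
\theta(b):=2\mu(b)+25L\,\nu(b).
\]

\begin{fact}\label{fac:tail}
Let $F\subseteq S(b)$, and give the elements $c\in F$ independent uniform labels $s_c$. Then $Z:=\sum_{c\in F}q_{b,c}(s_c)$ exceeds $\theta(b)$ with probability at most $k^{-25}$.
\end{fact}
\begin{proof}
If $\nu(b)=0$ then $Z=0$. Otherwise, $2^t\le1+t$ for $t\in[0,1]$ gives $\E[2^{Z/\nu(b)}]\le e^{\mu(b)/\nu(b)}\le2^{2\mu(b)/\nu(b)}$. By Markov's inequality, $\Pr[Z>\theta(b)]\le2^{-25L}\le k^{-25}$.
\end{proof}

This probability is far too large for a union bound over $\Lambda$. It is small enough, however, for the failures to form small groups which can be repaired separately.

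\subparagraph{Initial labels and clusters.}
The second part of $\omega$ encodes a function $h\colon\Lambda\to\{1,\dots,M\}$ whose values at any $Tk^2$ points are independent and uniform. For this we identify $\Lambda$ with a subset of a binary field with at least $M$ elements, evaluate a random polynomial of degree less than $Tk^2$, and keep $\log M$ bits. This takes polynomially many random bits and polynomial time. We call $b$ \emph{overloaded} if
\[
\sum_{c\in S(b)}q_{b,c}(h(c))>\theta(b).
\]
Let $\Gamma$ be the graph on $\Lambda$ in which two vertices are adjacent if their stars intersect. Each closed neighborhood in $\Gamma$ has at most $k^4$ vertices and can be listed in polynomial time. Two overloaded vertices are \emph{linked} if their distance in $\Gamma$ is at most $2$. A \emph{cluster} is a connected component of the overloaded vertices under these links. For a cluster $K$ we put $F(K):=\bigcup_{b\in K}S(b)$.

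\begin{fact}\label{fac:separate}
The sets $F(K)$ are pairwise disjoint, and every star meets at most one of them.
\end{fact}
\begin{proof}
If the stars of two overloaded vertices meet each other, or both meet a third star, then these vertices are at distance at most $2$. Hence they lie in the same cluster.
\end{proof}

\begin{lemma}\label{lem:shatter}
With probability at least $1-|\Lambda|\,2^{-T}$ over $h$, every cluster has at most $Tk^4$ vertices.
\end{lemma}
\begin{proof}
Suppose that a cluster $K$ is larger. We grow a set $U\subseteq K$, starting from a single vertex. While $|U|<T$, the closed neighborhood of $U$ has fewer than $Tk^4$ vertices, so it contains some but not all of $K$. Hence some $v\in K$ outside this neighborhood is linked to a vertex inside it. The distance from $v$ to $U$ is $2$ or $3$, and we add $v$ to $U$.

We end with $T$ pairwise non-adjacent overloaded vertices, connected by steps of length at most~$3$. Walking around a spanning tree describes such a set by a start vertex and fewer than $2T$ steps, each with at most $k^{12}$ choices. So there are at most $|\Lambda|\,k^{24T}$ candidates for $U$.

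The stars of a fixed candidate are disjoint and contain at most $Tk^2$ points in total. The labels of these points are independent, so by Fact~\ref{fac:tail} all $T$ vertices are overloaded with probability at most $k^{-25T}$. The union bound gives $|\Lambda|\,k^{-T}\le|\Lambda|\,2^{-T}$.
\end{proof}

\subparagraph{Repairing a cluster.}
Let $K$ be a cluster with at most $Tk^4$ vertices. A \emph{repair} of $K$ is a choice of new labels $s_c$, for $c\in F(K)$, such that
\begin{equation}\label{eq:repair}
\sum_{c\in S(b)\cap F(K)}q_{b,c}(s_c)\le\theta(b)\qquad\text{for every $b$ whose star meets $F(K)$.}
\end{equation}
There are at most $Tk^6$ variables and at most $Tk^8$ constraints. Under independent uniform labels, each constraint fails with probability at most $k^{-25}$ by Fact~\ref{fac:tail}, and it shares variables with at most $k^4$ others. Theorem~\ref{thm:mt} thus applies with $\Delta=k^4$, and the expected number of resampling steps is at most $Tk^4$. A run that is stopped after $2Tk^4$ steps finds a repair with probability at least $1/2$, and it uses at most $3Tk^6$ random labels.

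The third and last part of $\omega$ consists of $T$ blocks of $3Tk^6$ uniform labels, one block for each of $T$ such runs. All clusters use the same blocks. Variables and constraints are processed in lexicographic order, so the result depends on $K$ but not on the point from which $K$ was discovered. Algorithm~\ref{alg:select} defines the labeling $\sigma$.

\begin{algorithm}[t]
\caption{\textsc{Select}}\label{alg:select}
\textbf{Input:} A level vector $c\in\Lambda$, the string $\omega$, black box algorithm $A$.\\
\textbf{Output:} A label $\sigma(c)\in\{1,\dots,M\}$.
\begin{algorithmic}[1]
\State If $c$ lies in the star of no overloaded vertex, return $h(c)$.
\State Explore the cluster $K$ with $c\in F(K)$ by breadth-first search along links. As soon as more than $Tk^4$ of its vertices have been found, stop and return $h(c)$.
\State For $t=1,\dots,T$, run the resampling algorithm for~\eqref{eq:repair} on block $t$, for at most $2Tk^4$ steps.
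\State Return the label of $c$ in the first run that finds a repair, or $h(c)$ if no run does.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
For every $\omega$, Algorithm~\ref{alg:select} runs in polynomial time. For any fixed menus, with probability at least $1-2\,|\Lambda|\,2^{-T}$ over the last two parts of $\omega$, the map $X(c):=Y(c,\sigma(c))$ satisfies $\sh_X(b)\le2\theta(b)$ for all $b\in\Lambda$.
\end{lemma}
\begin{proof}
Testing whether a vertex is overloaded requires at most $k^2$ menus, each computed with $2M$ calls to $A$. The search tests at most $k^8$ vertices for each member of the cluster that it finds. Both the search and the runs are cut off after polynomially many steps, which gives the time bound.

Condition on a function $h$ for which all clusters have at most $Tk^4$ vertices (Lemma~\ref{lem:shatter}). The blocks are independent of $h$ and of each other. So for each of the at most $|\Lambda|$ clusters, all $T$ runs fail with probability at most $2^{-T}$. With the claimed probability, $\sigma$ therefore agrees with a repair on every set $F(K)$, and with $h$ everywhere else.

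Now fix any $b$ and split its star into the points that lie in some $F(K)$ and the remaining points. By Fact~\ref{fac:separate} the former belong to a single $F(K)$, so they contribute at most $\theta(b)$ by~\eqref{eq:repair}. If $b$ is overloaded, there are no remaining points. If it is not, the remaining points keep their initial labels and contribute at most $\theta(b)$.
\end{proof}

\subsection{The mechanism}\label{sec:together}

\begin{algorithm}[t]
\caption{$(A_\omega,P_\omega)$}\label{alg:mech}
\textbf{Input:} An instance, bids $w\in[1,2^B]^k$, the string $\omega$, black box algorithm $A$.\\
\textbf{Output:} A feasible solution and payments.
\begin{algorithmic}[1]
\State Compute the levels $b_i=\lceil\log w_i\rceil$.
\State For all $c=b+j\e_i\in\Lambda$ with $j\ge0$, compute $X(c)=Y(c,\sigma(c))$ using Algorithm~\ref{alg:select}.
\State Pad $X(b)$ to the loads $D_i(b)$ of~\eqref{eq:pad} and return the resulting solution.
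\State Pay each agent $i$ the amount $2^{b_i}D_i(b)+\sum_{a=b_i+1}^{B}2^{a-1}D_i(a,b_{-i})$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mechanism is Algorithm~\ref{alg:mech}. For a fixed instance and any $\omega$, the solution $X(c)$ is a function of $c$ alone, even where a search or a repair is cut off. Hence $A_\omega$ is monotone by~\eqref{eq:pad}. The payments in the last step are exactly~\eqref{eq:pay}, so Theorem~\ref{thm:myerson} gives truthfulness and voluntary participation. The solution and the payments need at most $kB+1$ values of $X$, each computable in polynomial time by Lemma~\ref{lem:select}. This proves the first claim.

There are fewer than $2^{N+1}$ instances of size at most $N$, and $|\Lambda|\le2^{kB}$. The conclusions of Lemmas~\ref{lem:menu} and~\ref{lem:select} therefore hold for all these instances, except with probability at most
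\[
2^{N+1}\cdot3\cdot2^{kB}\cdot2^{-T}\le2^{-\lambda}.
\]
When they hold, every $X(c)$ is $8\alpha$-approximate for $2^c$, and for all $b$ we have
\[
\sh_X(b)\le4\mu(b)+50L\,\nu(b)\le440\,\alpha L\,\opt(b).
\]
By Lemma~\ref{lem:pad} and~\eqref{eq:round},
\[
\cost(A_\omega(w),w)\le(24+440L)\,\alpha\,\opt(b)\le928\,\alpha L\cdot\OPT(w).
\]
The second claim follows since $L<2\log k$.
\end{proof}

\begin{myremark}
The black box may also be randomized, with expected ratio $\alpha$. The proof uses its guarantee only on the weights $2^c$ with $c\in\{0,\dots,B+2L\}^k$. Run it polynomially many times on further bits of $\omega$ and keep the cheapest result. By Markov's inequality and a union bound, for all but an exponentially small fraction of these bits we get a deterministic $2\alpha$-approximation on all such weights and all instances of size at most $N$.
\end{myremark}

\section{A Lower Bound for List-Based Reductions}\label{sec:lower}

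Our mechanism calls $A$ adaptively while it explores clusters. The solution that it finally pads, however, is always the answer to one of the queries $2^{b+\xi^1},\dots,2^{b+\xi^{2M}}$. We show that no reduction of this kind can do much better.

\begin{definition}[List-based reduction]
A reduction is \emph{list-based with length $Q$} if it has the following form. It uses a fixed or random string $\omega$, which is independent of the instance and of the black box $A$. The bids $w$ and $\omega$ alone determine a list of at most $Q$ positive weight vectors. The output is a solution $x$ such that, for some $u$ in the list, $d_i(x)\ge d_i(A(u))$ for all $i$. The choice of $u$ and $x$ may depend arbitrarily on the instance and on $A$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\alpha\ge4$, let $k$ be sufficiently large, and let $B\ge2\log k$. Consider a list-based reduction of length at most $2^{k^{1/4}}$ which is truthful in expectation for every covering instance and every $\alpha$-approximation algorithm. Then for some instance, algorithm and bids $w$, its expected cost is $\Omega(\alpha\log k/\log\log k)\cdot\OPT(w)$.
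\end{theorem}

\begin{proof}
Let $R$ be the largest integer with $(8R)^{R+1}\le k^{1/7}$, so that $R=\Theta(\log k/\log\log k)$. Put $g:=8R$, $p:=1/(R+1)$, $\eta:=k^{-1/6}$ and $\delta:=k^{2/3}$.

\emph{The random input.} Each agent independently receives a class. It is a \emph{core} agent with probability $p$. For each $j\in\{1,\dots,R\}$, it is a \emph{low} agent of group $j$ with probability $p(1-\eta)$, and a \emph{high} agent of group $j$ with probability $p\eta$. Independently of everything else, agent $i$ bids $w_i=g^{n_i}$, where $n_i$ is uniform in $\{R+1,\dots,9R\}$. Thus $w_i\le k^2\le2^B$. Let $z_i:=n_i-j$ if $i$ is high in group $j$, and $z_i:=n_i$ otherwise.

A nonnegative load vector is feasible if each core agent $i$ has load at least $g^{-z_i}$. Then $\OPT(w)$ is the number of core agents, and $\E[\OPT(w)]=pk$. On a query $u$, the algorithm $A$ computes
\[
v_i:=u_i\,g^{-z_i}\qquad\text{and}\qquad\tau:=\frac1k\sum_{i\text{ core}}v_i=\frac{\OPT(u)}{k}.
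\]
It \emph{marks} the core agents, all agents with $v_i\le\tau$, and for each $j$ the agents of group $j$ with $v_i\in J_j:=(g^j\tau,g^{j+1}\tau]$. If the $v_i$ of the marked agents sum to at most $4k\tau$, it gives load $\frac\alpha4g^{-z_i}$ to each marked agent and none to the others. Otherwise it returns the optimum. This is an $\alpha$-approximation. The instance and $A$ are determined by the core, the groups and the $z_i$; they do not refer to which agents are high.

\emph{Concentration.} For $u$ in the list, let $\rho_i:=u_i/w_i$. Then $v_i=g^j\rho_i$ for the high agents of group $j$, and $v_i=\rho_i$ for all agents that are not high. The vectors $\rho$ are independent of the classes. Let $\mathcal E$ be the event that for every $u$ in the list, every interval $J$, and every class $C$ (of probability $p_C$),
\[
\bigl|\,\#\{i\in C:\rho_i\in J\}-p_C\cdot\#\{i:\rho_i\in J\}\,\bigr|\le\delta .
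\]
For each $u$ the intervals define at most $(k+1)^2$ sets of agents, and each inequality fails with probability at most $2e^{-2k^{1/3}}$. Hence $\Pr[\mathcal E]=1-o(1)$.

On $\mathcal E$, the sum of the marked $v_i$ is at most $4k\tau$ for every $u$ in the list. Indeed, the core contributes $k\tau$, and the agents with $v_i\le\tau$ contribute at most $k\tau$. There are at most $\eta k+R\delta$ high agents, and each marked one has $v_i\le k^{1/7}\tau$, for a total of $o(k\tau)$. Finally, each interval contains the values $\rho_i$ of at most $2\delta$ more low agents of group $j$ than core agents. Integrating this bound over the intervals $J_j\cap(t,\infty)$, for $0\le t\le g^{j+1}\tau$, gives
\[
\sum_{i\text{ low in group }j,\ \rho_i\in J_j}\rho_i\ \le\ \sum_{i\text{ core},\ \rho_i\in J_j}\rho_i\ +\ 2\delta k^{1/7}\tau .
\]
The $J_j$ are disjoint, so the sum over $j$ is at most $k\tau+o(k\tau)$. Thus on $\mathcal E$ all marked agents receive their load.

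Consider the query $u$ chosen by the reduction. On $\mathcal E$, let $f_1$ and $f_2$ be the fractions of all agents with $\rho_i\le\tau$ and with $\tau<\rho_i\le g\tau$, respectively. Outside $\mathcal E$ let $f_1=f_2=0$. At most $k/g$ core agents have $\rho_i>g\tau$, so on $\mathcal E$ at most $(k/g+\delta)/p\le k/4$ agents do. Therefore
\begin{equation}\label{eq:fractions}
\E[f_1]+\E[f_2]\ge3/4-o(1).
\end{equation}

\emph{Two bounds on the cost.} Let $x$ be the output. On $\mathcal E$, every agent with $\rho_i\le\tau$ that is not high is marked and incurs cost at least $\alpha/4$. Hence
\begin{equation}\label{eq:direct}
\E[\cost(x,w)]\ge\tfrac\alpha4\,k\,\bigl(\E[f_1]-o(1)\bigr).
\end{equation}
Call agent $i$ \emph{busy} if $d_i(x)\ge\frac\alpha4g^{-z_i}$, and let $\pi_{ij}$ be the probability that $i$ is busy given that it is high in group $j$. On $\mathcal E$, all high agents with $\tau<\rho_i\le g\tau$ are busy, and each group has at least $p\eta f_2k-\delta$ of them. Since $\delta=o(p\eta k)$, we get
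\[
\sum_{i,j}\pi_{ij}\ge Rk\,\bigl(\E[f_2]-o(1)\bigr).
\]
Fix $i$ and $j$. Whether $i$ is low or high in group $j$, the exponent $z_i$ is uniform on $8R$ values, and at least $7R$ values are common to the two cases. Condition on a common value $z$. The two cases then give the same joint distribution of the instance, $A$, $\omega$ and $w_{-i}$. They differ only in the bid of $i$, which is $g^z$ when $i$ is low and $g^{z+j}$ when $i$ is high. By Theorem~\ref{thm:myerson}, the expected load of $i$ is at least as large when it is low. Averaging over $z$,
\[
\E[\,w_i\,d_i(x)\mid i\text{ is low in group }j\,]\ge\tfrac\alpha4\,(\pi_{ij}-1/8).
\]
We multiply by $p(1-\eta)$ and sum over $i$ and $j$. As $pR(1-\eta)=1-o(1)$, this gives
\begin{equation}\label{eq:indirect}
\E[\cost(x,w)]\ge\tfrac\alpha4\,k\,\bigl(\E[f_2]-1/8-o(1)\bigr).
\end{equation}
Averaging \eqref{eq:direct} and~\eqref{eq:indirect} and using~\eqref{eq:fractions}, we obtain for large $k$
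\[
\E[\cost(x,w)]>\frac{\alpha k}{16}=\frac{\alpha(R+1)}{16}\cdot\E[\OPT(w)].
\]
Some outcome of the classes and bids therefore has the claimed ratio.
\end{proof}

\section{Delivery, Set Systems and Frugality}\label{sec:apps}

In this section, ``with advice'' means that the weights lie in $[1,2^B]$ and that the mechanism runs in polynomial time given a good string from Theorem~\ref{thm:main}.

\subparagraph{Delivery.}
In the model of~\cite{STACS17,BGP17}, the agents start at given nodes of a connected undirected graph with edge lengths. They have to bring $m$ packages from their sources to their targets. An agent carries at most one package at a time, packages may be handed over, and $d_i(x)$ is the distance traveled by agent~$i$. We additionally allow an agent to end its route with an empty detour of prescribed length, for example back and forth along part of an edge. This leaves the optimum unchanged and makes delivery a covering problem.

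\begin{corollary}
Delivery with detours, for any number of packages and $k\ge2$ agents, has a deterministic truthful $\bigO(\log k)$-approximation mechanism with advice which satisfies voluntary participation.
\end{corollary}
\begin{proof}
Call a solution non-preemptive if each package is carried from its source to its target by one agent without interruption. Some non-preemptive solution costs at most $2\,\OPT(w)$~\cite{STACS17}. The algorithm of~\cite{ELZ26}, run with speeds $1/w_i$, approximates the best non-preemptive solution within a constant factor in polynomial time. So Theorem~\ref{thm:main} applies with $\alpha=\bigO(1)$.
\end{proof}

\subparagraph{Set systems.}
Suppose that each agent sells one element and that every superset of a feasible set is feasible. Then Definition~\ref{def:cover} holds without any change to the problem.

\begin{corollary}
If the cheapest set in such a system can be approximated within $\alpha$ in polynomial time, then there is a deterministic truthful $\bigO(\alpha\log k)$-approximation mechanism with advice which satisfies voluntary participation.
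\end{corollary}

With one agent per edge, this gives for example the ratio $\bigO(\log k)$ for survivable network design from~\cite{Jai01}, and $\bigO(\log^2k\log\log k)$ for feedback arc set from~\cite{ENSS98}. For directed Steiner tree, the ratio $\bigO(k^\varepsilon)$ that follows from~\cite{CCC99} for every fixed $\varepsilon>0$ absorbs the logarithm.

\subparagraph{Frugality.}
Given a prior, the same mechanism can be used to keep the payments low. Let the weights be independent, where $w_i$ has distribution function $G_i$ and a positive density $g_i$ on an interval $[1,W_i]$. Assume that the \emph{virtual costs} $\varphi_i(z):=z+G_i(z)/g_i(z)$ are non-decreasing and at most $2^B$, and that the intervals on which $\lceil\log\varphi_i\rceil$ is constant are given.

\begin{corollary}
Under these assumptions, every covering problem with a polynomial-time $\alpha$-approximation has a deterministic truthful mechanism with advice which satisfies voluntary participation and whose expected total payment is at most $\bigO(\alpha\log k)$ times that of any truthful mechanism with voluntary participation.
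\end{corollary}
\begin{proof}
Write $\varphi(w):=(\varphi_1(w_1),\dots,\varphi_k(w_k))$. By Myerson's identity~\cite{Mye81}, a truthful mechanism with voluntary participation and outcome $x(w)$ pays at least $\E[\cost(x(w),\varphi(w))]\ge\E[\OPT(\varphi(w))]$ in expectation. It pays exactly $\E[\cost(x(w),\varphi(w))]$ under the payments~\eqref{eq:pay} with upper limit $W_i$. The algorithm $w\mapsto A_\omega(\varphi(w))$ is monotone, and Theorem~\ref{thm:main} bounds its cost under $\varphi(w)$ by $\bigO(\alpha\log k)\cdot\OPT(\varphi(w))$.
\end{proof}

\section{Conclusion and open questions}

For one-parameter covering problems, any approximation algorithm can be made truthful deterministically, at the price of a factor $\bigO(\log k)$ and polynomial advice. Padding turns monotonicity into one packing constraint for each vector of levels, and these constraints are sparse enough to be satisfied by a local computation.

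The main open question is whether the advice can be removed. We do not see how to do this even under standard derandomization assumptions, since a pseudorandom generator supplies a list of strings while the mechanism has to commit to one. A second question is whether a general reduction can have constant loss. By Theorem~\ref{thm:lower}, it could not be based on a short list of queries fixed by the bids.

\begin{thebibliography}{99}\small

\bibitem{Adl78} L.~Adleman. Two theorems on random polynomial time. In \emph{FOCS}, 1978.

\bibitem{AFGHIS05} G.~Aggarwal, A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica, and M.~Sudan. Derandomization of auctions. In \emph{STOC}, 2005.

\bibitem{Alo91} N.~Alon. A parallel algorithmic version of the local lemma. \emph{Random Struct. Algorithms}, 2(4), 1991.

\bibitem{ARVX12} N.~Alon, R.~Rubinfeld, S.~Vardi, and N.~Xie. Space-efficient local computation algorithms. In \emph{SODA}, 2012.

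\bibitem{AT01} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.

\bibitem{BKS15} M.~Babaioff, R.~D. Kleinberg, and A.~Slivkins. Truthful mechanisms with implicit payment computation. \emph{J. ACM}, 62(2), 2015.

\bibitem{BLP09} M.~Babaioff, R.~Lavi, and E.~Pavlov. Single-value combinatorial auctions and algorithmic implementation in undominated strategies. \emph{J. ACM}, 56(1), 2009.

\bibitem{STACS17} A.~B\"artschi, J.~Chalopin, S.~Das, Y.~Disser, D.~Graf, J.~Hackfeld, and P.~Penna. Energy-efficient delivery by heterogeneous mobile agents. In \emph{STACS}, 2017. arXiv:1610.02361.

\bibitem{BGP17} A.~B\"artschi, D.~Graf, and P.~Penna. Truthful mechanisms for delivery with agents. arXiv:1702.07665, 2017.

\bibitem{Bec91} J.~Beck. An algorithmic approach to the Lov\'asz local lemma~I. \emph{Random Struct. Algorithms}, 2(4), 1991.

\bibitem{BNW15} O.~Ben-Zwi, I.~Newman, and G.~Wolfovitz. Hats, auctions and derandomization. \emph{Random Struct. Algorithms}, 46(3), 2015.

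\bibitem{BKV11} P.~Briest, P.~Krysta, and B.~V\"ocking. Approximation techniques for utilitarian mechanism design. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{CCC99} M.~Charikar, C.~Chekuri, T.~Cheung, Z.~Dai, A.~Goel, S.~Guha, and M.~Li. Approximation algorithms for directed Steiner problems. \emph{J. Algorithms}, 33(1), 1999.

\bibitem{CIL12} S.~Chawla, N.~Immorlica, and B.~Lucier. On the limits of black-box reductions in mechanism design. In \emph{STOC}, 2012. See also arXiv:1109.2067.

\bibitem{DR14} S.~Dughmi and T.~Roughgarden. Black-box randomized reductions in algorithmic mechanism design. \emph{SIAM J. Comput.}, 43(1), 2014.

\bibitem{ELZ26} T.~Erlebach, K.~Luo, and W.~Zhang. Minimizing total travel time for collaborative package delivery with heterogeneous drones. In \emph{ESA}, 2026. arXiv:2602.19535.

\bibitem{ENSS98} G.~Even, J.~Naor, B.~Schieber, and M.~Sudan. Approximating minimum feedback sets and multicuts in directed graphs. \emph{Algorithmica}, 20(2), 1998.

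\bibitem{HL10} J.~D. Hartline and B.~Lucier. Bayesian algorithmic mechanism design. In \emph{STOC}, 2010.

\bibitem{HWZ11} Z.~Huang, L.~Wang, and Y.~Zhou. Black-box reductions in mechanism design. In \emph{APPROX}, 2011.

\bibitem{Jai01} K.~Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. \emph{Combinatorica}, 21(1), 2001.

\bibitem{LS11} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J. ACM}, 58(6), 2011.

\bibitem{MS13} H.~Minooei and C.~Swamy. Near-optimal and robust mechanism design for covering problems with correlated players. arXiv:1311.6883, 2013.

\bibitem{MT10} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 57(2), 2010.

\bibitem{Mye81} R.~B. Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6(1), 1981.

\bibitem{NR07} N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{J. Artif. Intell. Res.}, 29, 2007.

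\bibitem{PS14} R.~Pass and K.~Seth. On the impossibility of black-box transformations in mechanism design. In \emph{SAGT}, 2014.

\bibitem{QLB26} Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.

\bibitem{RRBS20} S.~Rathinam, R.~Ravi, J.~Bae, and K.~Sundar. Primal-dual 2-approximation algorithm for the monotonic multiple depot heterogeneous traveling salesman problem. In \emph{SWAT}, 2020.

\bibitem{RTVX11} R.~Rubinfeld, G.~Tamir, S.~Vardi, and N.~Xie. Fast local computation algorithms. In \emph{ICS}, 2011.

\bibitem{SS10} M.~Saks and C.~Seshadhri. Local monotonicity reconstruction. \emph{SIAM J. Comput.}, 39(7), 2010.

\bibitem{Suk17} W.~Suksompong. On black-box transformations in downward-closed environments. arXiv:1707.00230, 2017.

\end{thebibliography}

\end{document}
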